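# VAPNIK–CHERVONENKIS CLASSES OF TRANSLATES AND ALGEBRAIC GROUPS

Claude

*Autonomous unpublished manuscript*

> Let $S\subset\mathbb R^n$ be a compact set which is the closure of its interior and has piecewise analytic boundary. Its translates can be obtained from Dudley's theorem by boundedly many Boolean operations if and only if $S$ is the inverse image of a semialgebraic set under a continuous homomorphism into a commutative algebraic group. For an analytic family of positivity sets with any number of parameters, whose boundary is nonsingular and suitably connected, the same property on compact sets is decided by a single germ of the boundary.

*Key words and phrases.* Vapnik–Chervonenkis class, semialgebraic graph, sign rank, semianalytic set, algebraic group.

**1. Introduction.** A family $\{C_t\}_{t\in T}$ of subsets of $X$ is a *Vapnik–Chervonenkis* (VC) class if, for some $k$, there is no $k$-point set all of whose subsets are cut out by the $C_t$. A *kernel of rank at most $d$* is a function $g(x,t)=a(x)\cdot b(t)$, where $a$ and $b$ are arbitrary maps into $\mathbb R^d$. It is *analytic* if $a$ and $b$ are. By Dudley (1978), Theorem 7.2, the positivity sets of such a kernel form a VC class.

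We say that $\{C_t\}$ is of *Dudley type* on $U\times V\subset X\times T$ if there are $d$ and $s$ with the following property. For all finite $A\subset U$ and $B\subset V$ there are $s$ kernels of rank at most $d$ on $A\times B$ whose signs at $(x,t)$ determine whether $x\in C_t$. These are the classes which Dudley's theorem and Boolean operations show to be VC, even when the functions may be chosen anew for each sample. Equivalently, the finite incidence graphs of the family are semialgebraic of bounded complexity in the sense of Alon, Pach, Pinchasi, Radoičić and Sharir (2005). The corresponding notion in model theory is local trace definability [Walsberg (2026)].

Stengle and Yukich (1989) constructed VC classes from quantified polynomial inequalities and from analytic functions with one parameter. Both constructions end in Dudley's theorem and give classes of Dudley type. They asked what happens with several parameters. Laskowski (1992) showed by model theory that analytic families on compact sets are always VC. His proof does not tell which of them lie beyond Dudley's theorem.

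The usual lower bounds do not decide this. Counting shows that VC classes need not embed in half-spaces of low dimension [Alon, Moran and Yehudayoff (2016)], but does not test a given family. Semialgebraic graphs contain large homogeneous rectangles, but so do those of analytic families [Basu (2010)], and the classical bounds on sign rank then remain bounded [Hatami, Hatami, Pires, Tao and Zhao (2022)]. The recent bound of Bun and Juvekar (2026) concerns a single kernel in growing dimension.

We give two global characterizations. First, let $f(x,t)$ be analytic, with a zero set which is nonsingular and connected in the sense of Section 3. Its positivity sets are of Dudley type on all compact products exactly when, near one of its zeros, $f$ divides a nonzero analytic kernel of finite rank (Theorem 2). Second, and this is the main result, we determine the compact bodies with piecewise analytic boundary whose translates are of Dudley type. They are those pulled back from semialgebraic subsets of commutative algebraic groups (Theorem 5). For example, the translates of the $\ell_p$ ball in dimension at least two are of Dudley type exactly when $p$ is rational. In both results the passage from one boundary point to the whole family uses a theorem on connected components, which we prove first.

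**2. Connected components and the Tarski–Seidenberg theorem.** Let $Q\subset\mathbb R^N$ be a compact box. Let $\mathscr R$ be a real algebra of functions analytic near $Q$ which contains the polynomials and is closed under partial differentiation. An *$\mathscr R$-set* is a Boolean combination of sets $\{z\in Q: g(z)>0\}$ with $g\in\mathscr R$. It is a finite union of *basic* sets $\{P=0,\ q_1>0,\dots,q_l>0\}$ with $P,q_j\in\mathscr R$.

Weierstrass preparation generally leads out of $\mathscr R$. Following Gabrielov (1996), we use Taylor polynomials and elimination of quantifiers instead. The assertion about closures below is essentially his.

We need some standard facts [Bierstone and Milman (1988)]. A bounded subanalytic set has finitely many components, each subanalytic. If $\varphi,\psi$ are continuous subanalytic functions on a compact subanalytic set and $\psi$ vanishes wherever $\varphi$ does, then $|\psi|^M\le C|\varphi|$ for some $M$ and $C$ (Łojasiewicz's inequality). Also, a decreasing sequence of zero sets in $Q$ of functions analytic near $Q$ is stationary [Frisch (1967)].

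**THEOREM 1.** *The closure and the connected components of an $\mathscr R$-set are $\mathscr R$-sets.*

PROOF. Every compact $\mathscr R$-set $E$ is the zero set of a function $\theta=\Theta(g_1,\dots,g_k)\ge0$, where $g_i\in\mathscr R$ and $\Theta$ is semialgebraic and locally Lipschitz. To see this, write $Q\setminus E$ as a union of basic sets. For one of them put $q=\max(0,\min(1,q_1,\dots,q_l))$. On $E$, $P=0$ implies $q=0$, so $q^M\le C|P|$ there. Thus $\max(0,q^M-C|P|)$ vanishes on $E$ and is positive on the basic set. Let $\theta$ be the sum of these functions.

Call a set of pairs $(y,z)\in Q\times Q$ a *left set* if it is defined by sign conditions on finitely many polynomials in $z$ whose coefficients are members of $\mathscr R$ evaluated at $y$. These polynomials form an algebra with the properties required of $\mathscr R$. By the Tarski–Seidenberg theorem, quantification over $z$ and auxiliary real variables turns a left set into an $\mathscr R$-set. *Right sets* are defined by exchanging $y$ and $z$.

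Given a nonempty compact left set $E$ and an integer $K\geq 1$, there is a compact right set $E'$ such that
$$E\subset E',\qquad \operatorname{dist}((y,z),E)\le C|y-z|^K\quad\text{on }E'. \tag{1}$$
Indeed, choose $\theta$ for $E$ as above, so that $\operatorname{dist}(\cdot,E)^M\le C\theta$. Replace each coefficient $g(y)$ in $\theta$ by its Taylor polynomial of degree $MK$ about $z$. The resulting function $\theta'$ satisfies $|\theta'-\theta|\le C_1|y-z|^{MK}$, and $E'=\{\theta'\le C_1|y-z|^{MK}\}$ satisfies (1). The same holds with left and right exchanged.

*Closures.* Let $A$ be a nonempty basic set, $Y=\{P=0\}$ and $q=\min(1,q_1,\dots,q_l)$. The function
$$\mu(y,r)=\max_{z\in Y}\min\{q(z),\,r-|z-y|\}$$
is continuous and subanalytic on $\bar A\times[0,1]$, and positive for $r>0$. Hence $r^M\le C\mu(y,r)$ for $r>0$. Every $y\in\bar A\setminus A$ is therefore a limit of points $z\ne y$ with $(y,z)$ in the compact right set
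$$E=\{(y,z): z\in Y,\ q(z)\ge|y-z|^{M+1}\}.$$
Take a left set $E'$ as in (1) with $K=2$. If $(y,z)\in E'$ and $|y-z|$ is small and positive, a nearest pair in $E$ has distinct entries, so its second entry is in $A$. Thus $\bar A$ is the union of $A$ and the set of those $y$ which are limits of points $z\neq y$ with $(y,z)\in E'$. This is an $\mathscr R$-set.

*Components.* We use Noetherian induction on zero sets of members of $\mathscr R$. Fix such a set $Y$, assume the assertion for $\mathscr R$-subsets of smaller ones, and consider a basic subset of $Y$. If its equation does not vanish on all of $Y$, the inductive hypothesis applies. Otherwise each of its components is a component $F$ of $Y\setminus Z$, where $Z=\{z\in Y:q(z)=0\}\ne Y$ and now $q=q_1\cdots q_l$.

Put $F'=Y\setminus(Z\cup F)$. Both $F\cup Z$ and $F'\cup Z$ are compact. If $Z$ is empty, finitely many balls cut $F$ out of $Y$. Otherwise let
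$$\lambda(z)=\operatorname{dist}(z,F'\cup Z)-\operatorname{dist}(z,F\cup Z).$$
This Lipschitz function is positive on $F$ and negative on $F'$. On $Y$ the functions $\lambda$, $q$ and $\operatorname{dist}(\cdot,Z)$ have the same zeros. So for suitable $M$ and $C$ the compact right set
$$E=\{(y,z):z\in Y,\ |y-z|^M\le C|q(z)|\}$$
contains every pair in which $z\in Y$ and $y$ is a point of $Z$ nearest to $z$. For the same reason $|\lambda(z)|\ge 2c|y-z|^K$ on $E$, for some $c>0$ and $K\ge1$.

Apply (1) with exponent $K+1$ to obtain a left set $E'$. For some $\varepsilon>0$ we then have $|\lambda(z)|\ge c|y-z|^K$ on the left set
$$D=\{(y,z)\in E': y\in Z,\ 0<|y-z|\le\varepsilon\}.$$

Write $D=\{(y,z):y\in Z,\ (\Phi(y),z)\in\Sigma\}$, with $\Phi$ a tuple from $\mathscr R$ and $\Sigma$ semialgebraic. By cylindrical decomposition [Bochnak, Coste and Roy (1987)], $\Sigma$ is a finite union of semialgebraic cells, each homeomorphic, over its projection $B$ to the space of values of $\Phi$, to some $B\times(0,1)^k$. By induction the components of $Z\cap\Phi^{-1}(B)$ are $\mathscr R$-sets. Hence $D$ is a finite union of connected left sets. As $\lambda(z)$ has no zero on $D$, the part $D_+$ where $\lambda(z)>0$ is a left set.

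The left set $D_+\cup\{(y,y):y\in Z\}$ is compact, and $\lambda(z)\ge c|y-z|^K$ on it. Apply (1) to it with exponent $K+1$. We obtain a right set $E''\supset D_+$ and $\varepsilon'\in(0,\varepsilon]$ such that $\lambda(z)>0$ whenever $(y,z)\in E''$ and $0<|y-z|\le\varepsilon'$.

The points $z\in Y$ for which such a $y$ exists form an $\mathscr R$-set. It lies in $F$ and contains all points of $F$ within $\varepsilon'$ of $Z$. The points of $F$ at distance at least $\varepsilon'$ from $Z$ form a compact set, which is covered by finitely many balls missing $F'\cup Z$. Therefore $F$ is an $\mathscr R$-set. □

**3. Analytic families of Dudley type.** Let $X\subset\mathbb R^m$ and $T\subset\mathbb R^n$ be open, let $f$ be analytic on $X\times T$, and put $C_t=\{x:f(x,t)>0\}$. Throughout this section we assume that $H=\{f=0\}$ is nonempty and that neither $\nabla_xf$ nor $\nabla_tf$ vanishes at any point of $H$. Both projections of $H$ are then submersions. Their fibers are written $H_t\subset X$ and $H^x\subset T$.

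Call $H$ *linked* if any two of its points are joined by finitely many arcs in $H$, on each of which $x$ or $t$ is constant. Call it *curved* at $(x,t)$ if $\sum f_{x_it_j}\xi_i\eta_j\ne0$ for some $\xi$ tangent to $H_t$ and $\eta$ tangent to $H^x$. A connected, everywhere curved $H$ is linked, by Chow's theorem on bracket generating vector fields.

**THEOREM 2.** *If $H$ is linked, the following are equivalent.*

(a) *The family $\{C_t\}$ is of Dudley type on some open product which meets $H$.*

(b) *Near some point of $H$, a nonzero analytic kernel of finite rank vanishes on $H$.*

(c) *On every compact product in $X\times T$, the sign of $f$ is determined by the signs of finitely many kernels of finite rank.*

The kernels in (a) have no regularity, and their limits along finer samples may vanish near $H$. The first lemma below prevents this by linear changes of coordinates, a device used in another form by Forster (2002). The second shows that the limit is analytic. It follows the pattern of regularity theory for functional equations [Járai (2005)] and of the Segre set method [Baouendi, Ebenfelt and Rothschild (1996)].

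In both lemmas $H$ is curved everywhere. Consequently the direction of $\nabla_tf(\cdot,t)$ is not constant on any nonempty open part of $H_t$, and the same holds with $x$ and $t$ exchanged.

"Generic" means outside a meager set. Under a submersion, residual sets have residual inverse images, and a residual set meets the generic fiber in a residual set (the Kuratowski–Ulam theorem).

Let $U\subset X$ be open, $U^\circ\subset U$ residual and $a:U^\circ\to\mathbb R^d$ continuous, with $d\ge1$. Call $a$ *spanning* if $a(W\cap U^\circ)$ spans $\mathbb R^d$ for every nonempty open $W\subset U$. Call a spanning map *deficient* if $a(H_t\cap U^\circ)$ fails to span $\mathbb R^d$ for a nonmeager set of $t$ with $H_t\cap U\neq\emptyset$. The same terms apply on $T$.

**LEMMA 3.** *If $H$ is curved everywhere and $\{C_t\}$ is of Dudley type on $X\times T$, there is a deficient map.*

PROOF. Suppose there is none. Then every map $a$ which is continuous on a residual subset $U^\circ$ of an open set $U$ has the following property for generic $(x,t)\in H\cap(U\times T)$:
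$$a(W\cap U^\circ)\subset\operatorname{span}a(H_t\cap U^\circ)\quad\text{for some neighborhood }W\text{ of }x. \tag{2}$$
Indeed, a dense open part of $U$ is covered by countably many open sets on each of which $a$ is zero or is a spanning map into a subspace.

Say that a sequence of sets $S_k$ in a manifold *fills* an open set if each point of that set is a limit of points $z_k\in S_k$. Call the sequence *thick* if it fills a nonempty open set. We pass to subsequences without comment, and use two facts.

(i) If $S_k$ fills $W\neq\emptyset$ and is divided into boundedly many parts, one part is thick in $W$. For a part which does not fill $W$ misses a fixed ball along a subsequence, and the remaining parts together fill that ball.

(ii) If $S_k$ is thick and $\psi_k:S_k\to\mathbb R$ has finite range, there are $c_k$ such that $\{\psi_k\le c_k\}$ and $\{\psi_k\ge c_k\}$ are both thick. To prove this, fix a closed ball $B$ in the filled set and let $\delta(E)=\sup_{z\in B}\operatorname{dist}(z,E)$, with $\delta(\emptyset)=\infty$. Let $c_k$ be the least value $c$ of $\psi_k$ with $\delta(\{\psi_k\le c\})\le\delta(\{\psi_k>c\})$. Each of the two sets $E_k$ in question then satisfies $\delta(E_k)\le\delta(S_k\setminus E_k)$. If the right side tends to zero, $E_k$ fills the interior of $B$. Otherwise $S_k\setminus E_k$ misses a fixed ball in $B$ along a subsequence, and $E_k$ fills that ball.

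Choose finite sets $A_k$ and $B_k$ filling $X$ and $T$, and take the kernels which the hypothesis provides on $A_k\times B_k$. Replacing each kernel $g$ by the pair $g\pm\varepsilon_k$, and increasing $d$ and $s$, we may assume that the kernels have no zeros. After a perturbation each has the form $a_k\cdot b_k$, where any $d$ of the vectors $a_k(x)$ are independent.

We claim the following. If $A_k$ and $B_k$ fill open sets $U$ and $V$ whose product meets $H$, then they have subsets which fill open sets of the same kind and on whose product $a_k\cdot b_k$ has constant sign. Applying this $s$ times makes all the signs constant. That is a contradiction, since $f$ takes both signs near each point of $H$.

Say that $a_k$ is *in position $r$* if there are open sets $U_1,\dots,U_r\subset U$, subsets $A_{ik}\subset A_k$ filling $U_i$, and an open ball $V_r\subset V$ with these properties:

- $H_t$ meets every $U_i$ for every $t\in V_r$;
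- on $A_{ik}$, the vector $a_k'$ of the first $r$ coordinates is nonzero and $\bigl|a_k'/|a_k'|-e_i\bigr|<1/(2r)$.

Here the $e_i$ are the standard basis vectors. Position 1 is reached by (i) and a change of sign. Position $d$ proves the claim: by (i), the index $i$ and the sign of a coordinate of $b_k$ of largest modulus are constant on a part of $B_k$ which is thick in $V_d$, and $a_k\cdot b_k$ has that sign for $x\in A_{ik}$. It remains to pass from position $r<d$ to position $r+1$ by invertible linear changes of $a_k$, with the dual changes of $b_k$.

*Normalization.* Let $M$ be the manifold of all $z=(t,x_1,\dots,x_r)$ with $t\in V_r$ and $x_i\in U_i\cap H_t$. Each map $z\mapsto(x_i,t)$ is a submersion into $H$. Let $x_{ik}(z)$ be a point of $A_{ik}$ nearest to $x_i$. Let $\ell_k(z)\in\mathbb R^r$ be the unique solution of
$$\ell\cdot a_k'(x_{ik}(z))=a_{k,r+1}(x_{ik}(z)),\qquad i=1,\dots,r.$$

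Apply (ii) twice to each coordinate of $\ell_k$, each time within the thick set last obtained. This gives $c_{kj}\le c'_{kj}$ such that the sets $\{\ell_{kj}\le c_{kj}\}$, the sets $\{\ell_{kj}\ge c'_{kj}\}$ and the set $\{c_{kj}\le\ell_{kj}\le c'_{kj}\text{ for all }j\}$ are all thick.

The number $\rho_k=\max_j(c'_{kj}-c_{kj})$ is eventually positive. Otherwise $a_k$ would map a thick sequence of sets into hyperplanes, whereas a hyperplane contains fewer than $d$ of the vectors $a_k(x)$. Replace $a_{k,r+1}$ by $(a_{k,r+1}-c_k\cdot a_k')/\rho_k$. For some fixed $j$ we now have that
$$\{\ell_k\in[0,1]^r\},\quad\{\ell_{kj}\le0\},\quad\{\ell_{kj}\ge1\}\quad\text{are thick in }M. \tag{3}$$

*Passage to the limit.* Let $u_k$ be the unit vector in the direction of the first $r+1$ coordinates of $a_k$. We may assume that its graphs over $A_{ik}$ converge in the sense of Kuratowski. Let $K_i(x)$ be the nonempty compact fiber of the limit over $x\in U_i$. Call its members *oblique* unless they equal $\pm e_{r+1}$. Any $r$ oblique vectors, one for each $i$, span the graph of a linear form on $\mathbb R^r$.

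Let $\kappa_i(x)$ be the lexicographically largest member of $K_i(x)$, the $i$th coordinate being compared first. This is a Borel function, and it is oblique whenever some member of $K_i(x)$ is. Choose a residual set $U_i^\circ\subset U_i$ such that the restriction of $\kappa_i$ is continuous and $K_i$ is lower semicontinuous at each of its points [Fort (1951)]. For $t\in V_r$, let $E(t)$ be the span of all $K_i(x)$ with $x\in H_t\cap U_i^\circ$ and $i\le r$.

If some $E(t)$ equals $\mathbb R^{r+1}$, choose a basis from these sets and map it linearly to the standard basis. By lower semicontinuity, the points where $u_k$ is close to a chosen vector $v\in K_i(x)$ fill a neighborhood of $x$. This gives position $r+1$. We therefore suppose that every $E(t)$ is a proper subspace, and derive a contradiction.

Take a generic $z$ in an open set filled by the first sequence in (3). Each $\kappa_i(x_i)$ is oblique, so $E(t)$ is the graph $P$ of a linear form $\ell$. By (2), $\kappa_i$ maps a neighborhood of $x_i$ in $U_i^\circ$ into $P$. Hence $E(t')=P$ for generic $t'$ near $t$. Let $O$ be the largest open subset of $V_r$ on which $E=P$ generically. We have shown that it is nonempty.

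Let $N_i$ be the open set of $x\in U_i$ for which $H^x$ meets $O$. Then $K_i(x)\subset P$ for generic $x\in N_i$. Consequently every $t\in V_r$ for which $H_t$ meets all the $N_i$ belongs to $O$.

If $O\ne V_r$, some open ball $B\subset O$ has a boundary point $t^*\in V_r\setminus O$. By curvature, each $U_i\cap H_{t^*}$ contains a point $x$ with $\nabla_tf(x,t^*)$ not normal to $\partial B$. Then $H^x$ enters $B$, so $x\in N_i$. This puts $t^*$ in $O$, which is absurd. Thus $O=V_r$.

For generic $z\in M$ we now have $K_i(x_i)\subset P$ for all $i$, and hence $\ell_k(z_k)\to\ell$ whenever $z_k\to z$. By (3), both $\ell_j\le0$ and $\ell_j\ge1$. □

Write $J^k\alpha$ for the list of derivatives of $\alpha$ of orders $0$ to $k$.

**LEMMA 4.** *Suppose $H$ is curved everywhere and there is a deficient map. Then near some $(x_0,t_0)\in H$ there are analytic maps $\alpha(x),\beta(t)$ into some $\mathbb R^r$, with $r\ge1$ and $1,\alpha_1,\dots,\alpha_r$ linearly independent, such that*
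$$1+\alpha(x)\cdot\beta(t)=0\quad\text{on }H. \tag{4}$$
*Moreover, for $(x,t)$ and $(x',t)$ in $H$ near $(x_0,t_0)$,*
$$\alpha(x')=R\bigl(J^{2r}\alpha(x),\,J^kf(x,t),\,J^kf(x',t)\bigr), \tag{5}$$
*where $k$ is fixed and $R$ is a rational map which is regular at these arguments.*

PROOF. Choose a deficient map, on $X$ or on $T$, of least dimension $r+1$. A spanning map is generically nonzero, so $r\ge1$. The argument will be symmetric in the two variables, so let the map be $a=(a',a_{r+1})$ on $U^\circ\subset U\subset X$. By minimality, applied on a countable base of open sets, every spanning map $\varphi$ into $\mathbb R^r$ satisfies, for generic $t$,
$$\varphi(H_t\cap W\cap U^\circ)\text{ spans }\mathbb R^r\text{ for every open }W\subset U\text{ meeting }H_t. \tag{6}$$
The same holds on $T$.

Let $V^\circ$ consist of the $t$ for which $H_t$ meets $U$ and (6) holds for $a'$. For these $t$, $U^\circ$ is dense in $H_t\cap U$. By continuity of $a$, those $t\in V^\circ$ for which $a(H_t\cap U^\circ)$ spans $\mathbb R^{r+1}$ form a relatively open set. Its complement in $V^\circ$ is nonmeager, so we may restrict $V^\circ$ to a nonempty open set $V$ in which it is residual and the span is always a hyperplane. This hyperplane has a normal $b(t)=(\beta(t),1)$, continuous on $V^\circ$.

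The map $b$ is spanning. Otherwise it would lie in a hyperplane on some open set, and the orthogonal projection of $a$ on that hyperplane would be deficient. Thus $\beta$ is spanning and satisfies the analogue of (6).

Shrink $U$ to the projection of $H\cap(U\times V)$. For generic $x$, the equation $a_{r+1}(x)=0$ would force $a'(x)=0$ by (6) for $\beta$. So after removing a meager set we may put $\alpha=a'/a_{r+1}$. Now $(\alpha,1)$ and $(\beta,1)$ are spanning, $\alpha$ and $\beta$ satisfy (6), and (4) holds on $H\cap(U^\circ\times V^\circ)$.

*Continuity.* Limits are taken along $U^\circ$ and $V^\circ$, and may be tested on dense subsets of these. If $\alpha$ has limits forming a basis at $r$ points of $H_t$, then $\beta$ has a limit at $t$. Indeed, for generic $t'$ near $t$ we can solve (4) for $\beta(t')$ at $r$ nearby points of $H_{t'}\cap U^\circ$. The symmetric statement also holds.

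Next fix any $x\in U$, and consider the manifold of pairs $(t,x')$ with $t\in H^x\cap V$ and $x'\in H_t\cap U$. The projection to $x'$ is a submersion where $\nabla_tf(x,t)$ and $\nabla_tf(x',t)$ are independent. By curvature this is a dense open set. Hence $U^\circ$ is dense in $H_t\cap U$ for generic $t\in H^x\cap V$.

For generic $x^*$, choose $t_1,\dots,t_r\in H^{x^*}\cap V^\circ$ at which (6) holds for $\alpha$ and the values of $\beta$ form a basis. Let $x$ be any point close to $x^*$. Near each $t_j$, the fiber $H^x$ contains a point $t$ with $U^\circ$ dense in $H_t\cap U$. Then $\alpha(H_t\cap U^\circ)$ contains a basis, so $\beta$ has a limit at $t$, and this limit is close to $\beta(t_j)$. Therefore $\alpha$ has a limit at $x$. Thus $\alpha$ extends continuously to a dense open subset of $U$.

*Smoothness.* For a smooth $\chi$ of compact support, put $\mathscr A\varphi(t)=\int_{H_t}\chi\varphi\,d\sigma$, where $\sigma$ is surface measure. When $H$ is curved, $\mathscr A$ maps the Sobolev space $L^2_s$ locally into $L^2_{s+1/2}$. This is the $L^2$ estimate for Fourier integral operators [Hörmander (1985), Theorem 25.3.8]: the order is $\frac12-\frac{m+n}4$, and the symplectic form has corank at most $m+n-4$ on the canonical relation.

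Suppose $\alpha$ is continuous and locally in $L^2_s$, $s\geq0$, on a dense open set. For generic $t^*$, take $\chi\ge0$ supported in that set and positive somewhere on $H_{t^*}$. By (6), $\mathscr A(\alpha\alpha^{\mathsf T})$ is invertible near $t^*$. By (4),
$$\beta=-\bigl[\mathscr A(\alpha\alpha^{\mathsf T})\bigr]^{-1}\mathscr A\alpha$$
there. Smooth functions operate locally on $L^2_s\cap L^\infty$. So $\beta$ extends to a continuous function, locally in $L^2_{s+1/2}$, on a dense open set. Starting from $s=0$ and alternating, we find that $\alpha$ and $\beta$ are $C^{2r}$ on dense open sets.

*Analyticity.* The vector fields $f_{x_i}\partial_{x_j}-f_{x_j}\partial_{x_i}$ span the tangent spaces of the $H_t$. Let $E_j(x,t)$ be the span of the vectors $L\alpha$, where $L$ is a product of at most $j$ of these fields. On a dense open part of $H\cap(U\times V)$, the dimensions of $E_0,\dots,E_r$ are locally constant. Since $\alpha\ne0$, locally $E_j=E_{j+1}$ for some $j<r$. Then $E_j$ is locally constant along $H_t$, and (6) gives $E_j=\mathbb R^r$.

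Apply the operators $L$ to (4) and use Cramer's rule. This expresses $\beta(t)$ rationally in $J^r\alpha(x)$ and derivatives of $f$ at $(x,t)\in H$. Differentiation along the fields $f_{x_i}\partial_{t_j}-f_{t_j}\partial_{x_i}$ expresses $J^r\beta(t)$ in the same way through $J^{2r}\alpha(x)$. Symmetrically, $\alpha(x')$ is rational in $J^r\beta(t)$ and derivatives of $f$ at $(x',t)\in H$. Substitution gives (5) near some $(x_1,t_0)\in H$.

By curvature there is $x_0\in H_{t_0}$, close to $x_1$, with $\nabla_tf(x_0,t_0)$ and $\nabla_tf(x_1,t_0)$ independent. For $x'$ near $x_0$, the equations $f(x_1,t)=f(x',t)=0$ have an analytic solution $t(x')$ with $t(x_0)=t_0$. Putting $x=x_1$ and $t=t(x')$ in (5) shows that $\alpha$ is analytic near $x_0$. The formula for $\beta$ then shows that $\beta$ is analytic near $t_0$. □

PROOF OF THEOREM 2. Clearly (c) implies (a). Assume (a). If $H$ is curved at some point of the given product, the lemmas, applied near that point, give (b).

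Otherwise write $H$ locally as $t_n=F(x,t')$, where $t'=(t_1,\dots,t_{n-1})$. The absence of curvature means that $\nabla_{t'}F$ is a function of $F$ and $t'$. By uniqueness for ordinary differential equations, $F(x,t')=\Psi(F(x,t_0'),t')$ for a fixed $t_0'$, with $\Psi$ analytic and $\Psi(u,t_0')=u$. Solving for the first argument gives $H$ an equation $F(x,t_0')-\beta(t)=0$. So (b) holds again.

Assume (b), with kernel $a\cdot b$ near $(x_0,t_0)$. We first show that (b) holds at every point of $H$. As $H$ is linked, it suffices by symmetry to treat a point $(x_1,t_0)$ joined to $(x_0,t_0)$ by an arc in $H_{t_0}$.

We may assume that the $d$ components of $b$ are linearly independent and analytic on a ball $V$ about $t_0$. Let $L$ range over all products, including the empty one, of the fields $f_{t_i}\partial_{t_j}-f_{t_j}\partial_{t_i}$. On $H$ near $(x_0,t_0)$, all the vectors $Lb$ are orthogonal to $a(x)$. Their $d\times d$ minors therefore vanish on the component of $H\cap(X\times V)$ containing the arc.

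Choose an analytic $t(x)\in H^x$ with $t(x_1)=t_0$. The vectors $Lb(x,t(x))$ have rank less than $d$ over the meromorphic germs at $x_1$. So some analytic $\tilde a\not\equiv0$ is orthogonal to all of them. On $H^x$, the function $\tilde a(x)\cdot b$ vanishes to infinite order at $t(x)$. Hence the nonzero kernel $\tilde a\cdot b$ vanishes on $H$ near $(x_1,t_0)$.

Thus each point of $H$ is interior to a box $Q$ near which some nonzero analytic kernel $g$ of finite rank equals $fw$, with $w$ analytic. Let $\mathscr R$ be the algebra of analytic kernels of finite rank near $Q$. The order of vanishing of $g$ takes finitely many values on $Q$, and its level sets are $\mathscr R$-sets.

On each level set, the orders of $f$ and $w$ are upper semicontinuous and have constant sum, so they are locally constant. Hence the sign of $f$ is constant on each component. By Theorem 1, the components are $\mathscr R$-sets. Finally, a compact product is covered by finitely many such boxes together with boxes missing $H$. Extend their kernels by zero and add the indicators of the boxes, which have rank one. This proves (c). □

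REMARK. For $n=1$, the kernel in (b) may be taken to be a Weierstrass polynomial in $t$, which is the tool of Stengle and Yukich (1989). Theorem 2 identifies what must replace it when there are several parameters.

**4. Classes of translates.** By a *piecewise analytic body* we mean a compact set $S\subset\mathbb R^n$, equal to the closure of its interior, whose boundary contains finitely many connected analytic hypersurfaces, each open in $\partial S$, with dense union. Nothing is assumed at the other boundary points. Every compact subanalytic set which is the closure of its interior qualifies, as does every $\ell_p$ ball.

A subset of a complex algebraic group is *semialgebraic* if it is so in the real coordinates of each affine chart. We shall use the following theorem of Weil (1955). Suppose an irreducible variety $Y$ has a generically associative rational composition $y*y'$, for which $(y,y')\mapsto(y,y*y')$ and $(y,y')\mapsto(y*y',y')$ are birational. Then $Y$, with this composition, is birationally isomorphic to a connected algebraic group. The relation between addition theorems and such groups goes back to Weierstrass and Painlevé; see Abe (1999). Here the addition theorem will come from (5).

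**THEOREM 5.** *For a piecewise analytic body $S\subset\mathbb R^n$, the following are equivalent.*

(a) *The class $\{S+t\}_{t\in\mathbb R^n}$ is of Dudley type.*

(b) *There are a connected commutative complex algebraic group $G$, a continuous homomorphism $e:\mathbb R^n\to G$ and a semialgebraic set $\Sigma\subset G$ such that $S=e^{-1}(\Sigma)$.*

(c) *The signs of finitely many fixed kernels of finite rank on $\mathbb R^n\times\mathbb R^n$ determine whether $x\in S+t$.*

PROOF. Under (b), $x\in S+t$ means that $e(x)-e(t)\in\Sigma$. Cover $G$ by finitely many affine charts. In each pair of charts, this is a condition on the signs of polynomials in the coordinates of $e(x)$ and $e(t)$. Such polynomials are kernels of finite rank. So (b) implies (c), which implies (a).

Assume (a), and let $\Gamma$ be one of the hypersurfaces in $\partial S$. We first find a connected commutative algebraic group $G$, a holomorphic homomorphism $e:\mathbb C^n\to G$ and a Zariski closed set $Z\subset G$ such that
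$$\Gamma\subset e^{-1}(Z)\ne\mathbb C^n. \tag{7}$$

If $\Gamma$ lies in a hyperplane, take $G=\mathbb C^n$. Otherwise its second fundamental form is nonzero at some point. Near that point $S=\{h\le0\}$, with $h$ analytic and $\nabla h\ne0$. The zero set of $f(x,t)=h(x-t)$ is then curved on a small product, and Lemmas 3 and 4 give $\alpha$ and $\beta$ near some $(x_0,t_0)$.

*A field invariant under translations.* In (5), the derivatives of $f$ depend only on the points $p=x-t$ and $q=x'-t$ of $\Gamma$. The map $(p,q)\mapsto q-p$ is a submersion wherever the tangent planes at $p$ and $q$ differ. Hence on some small ball $\Omega$, as close to $0$ as we please, we can choose $p$ and $q$ near $x_0-t_0$ as analytic functions of $\tau=q-p$. Using both orders of $p$ and $q$, we obtain
$$\alpha(x\pm\tau)=R_\pm\bigl(\tau,J^{2r}\alpha(x)\bigr) \tag{8}$$
for $x$ near $x_0$ and $\tau\in\Omega$. Here $R_\pm$ is rational in its second argument, with coefficients analytic in $\tau$. By continuation we may take $x$ complex and $\Omega$ a complex ball.

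Let $\mathscr K$ be the field generated over $\mathbb C$ by the components of $\alpha$ and all their derivatives. We regard its members as meromorphic functions on a complex ball about $x_0$ whose radius exceeds $4|\tau|$ for all $\tau\in\Omega$.

Differentiating (8) in $\tau$ shows that translation by $\pm\tau$ embeds $\mathscr K$ in its subfield $\mathbb C(J^{2r}\alpha)$. A subfield of a finitely generated extension is finitely generated, so $\mathscr K$ is finitely generated. Also, translation by any member of $\Omega-\Omega$ maps $\mathscr K$ into itself, and $\Omega-\Omega$ is a ball about $0$ of some radius $\eta$. So if all members of $\mathscr K$ extend meromorphically to a ball about $x_0$, they extend to the ball whose radius is larger by $\eta$. They are therefore meromorphic on $\mathbb C^n$, and $\mathscr K$ is invariant under all translations. Adjoin the functions $u(-z)$ for $u\in\mathscr K$. This preserves finite generation and invariance.

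*The group.* Fix $u\in\mathscr K$. For each $w$, the function $u(\cdot+w)$ is a quotient of polynomials in the generators of $\mathscr K$. By Baire's theorem, there are linearly independent $\varphi_1,\dots,\varphi_l\in\mathscr K$ such that, for a nonmeager set of $w$, the $2l$ functions of $z$
$$\varphi_j(z)u(z+w),\qquad\varphi_j(z),\qquad j=1,\dots,l,$$
are linearly dependent. Regard them as the columns of a matrix whose rows are indexed by the points $z$ at which the $\varphi_j$ are holomorphic. As functions of $w$, the entries belong to $\mathscr K$. The $2l\times2l$ minors vanish on a nonmeager set, hence identically. So the columns are dependent over $\mathscr K$. Since the $\varphi_j$ are independent, the relation can be solved for $u(z+w)$.

Thus $u(z+w)$, and by reflection $u(z-w)$, belong to the field of fractions of $\mathscr K\otimes_{\mathbb C}\mathscr K$. The substitutions $(z,w)\mapsto(z,z+w)$ and $(z,w)\mapsto(z+w,w)$ are therefore automorphisms of that field. By Weil's theorem, $\mathscr K$ is the function field of a connected commutative algebraic group $G$.

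The members of $\mathscr K$ define a meromorphic map $e$ from $\mathbb C^n$ to $G$. Its image is Zariski dense, and $e(z+w)=e(z)+e(w)$ generically. The formula $e(z)=e(z+w)-e(w)$ extends it to a holomorphic homomorphism.

By Lemma 4, $1+\alpha(z+t_0)\cdot\beta(t_0)$ is a nonzero member of $\mathscr K$ which vanishes on an open piece of $\Gamma$. Let $Z$ be the complement of a nonempty Zariski open subset of $G$ on which this function is regular and nonzero. The proper analytic set $e^{-1}(Z)$ contains that piece, and hence all of the connected analytic manifold $\Gamma$. This proves (7).

*The body.* Now let $G$ be the product of $\mathbb C^n$ and the groups found for the finitely many hypersurfaces. Let $e$ be the product of the identity and their homomorphisms, and let $Z$ be the union of the inverse images of their closed sets. Then $\partial S\subset e^{-1}(Z)\neq\mathbb C^n$.

Each point of $S$ is interior to a box $Q$ which $e$ maps into one affine chart. Let $\mathscr R$ be generated by the real and imaginary parts of the functions $u\circ e$, with $u$ regular on that chart. This algebra contains the polynomials. It is closed under differentiation, because $\partial_i(u\circ e)=(D_iu)\circ e$ for an invariant vector field $D_i$ on $G$. Since the first factor of $e$ is the identity, every $\mathscr R$-set is the inverse image in $\mathbb R^n$ of a semialgebraic subset of $G$.

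Some regular $u$ which vanishes on $Z$ has $u\circ e\not\equiv0$ on $Q$. Then $g=|u\circ e|^2$ belongs to $\mathscr R$ and vanishes on $\partial S\cap Q$. So $S\cap Q\cap\{g\ne0\}$ is a union of components of $Q\cap\{g\ne0\}$. By Theorem 1, its closure is an $\mathscr R$-set. This closure lies in $S$. It contains $S\cap\operatorname{int}Q$, because $S$ is the closure of its interior. The interiors of finitely many such boxes cover $S$, and (b) follows. □

REMARK. Additive groups give the semialgebraic bodies. Multiplicative groups add bodies defined by exponential and trigonometric polynomials, such as $\{\cosh z_1+\cosh z_2\le3\}$. Abelian varieties and their extensions add bodies defined by elliptic, abelian and related functions. Among piecewise analytic bodies there is no further source.

**COROLLARY 6.** *Let $n\ge2$ and $0<p<\infty$. The translates of $\{z\in\mathbb R^n:\sum|z_i|^p\le1\}$ are of Dudley type if and only if $p$ is rational.*

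PROOF. For rational $p$ the ball is semialgebraic. Let $p$ be irrational. By restriction to a coordinate plane we may take $n=2$. If the class were of Dudley type, (7) would put the arc $z_2=(1-z_1^p)^{1/p}$, $0<z_1<1$, in a proper analytic subset $A$ of $\mathbb C^2$.

Continuation around $z_1=1$ stays in $A$ and multiplies $z_2$ by $e^{2\pi i/p}$. For each real $z_1$ slightly less than 1, the fiber of $A$ thus contains infinitely many points of a circle, and so is all of $\mathbb C$. Then $A$ has real dimension at least three, which is impossible. □

This argument uses only a neighborhood of one point of the arc. Hence the positivity sets of
$$f(x,t)=(x_1-t_1)^{\sqrt2}+(x_2-t_2)^{\sqrt2}-1$$
are not of Dudley type on any product neighborhood of a zero with $x_1>t_1$ and $x_2>t_2$. So the reduction of Stengle and Yukich (1989) already fails for two parameters, although the VC property persists.

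We do not know whether Theorem 5 holds for every convex body, with no assumption on its boundary. A global criterion for general analytic families whose zero set is singular or not linked also remains to be found.
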